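# Approximating Operational Consistent Answers in Almost-Linear Time: Primary Keys and Self-Join-Free Acyclic Queries of Bounded Strahler Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform operational consistent query answering asks for the fraction of repairs, or of repairing sequences, of an inconsistent database $D$ that entail an answer to a query $Q$. Under primary keys, both fractions are known to admit an FPRAS in combined complexity for self-join-free conjunctive queries of bounded generalized hypertreewidth. The running time, however, is a polynomial of high degree in the size of $D$, even for acyclic queries.

We show that almost nothing has to be paid in the data beyond the cost of evaluating the query. Assume primary keys, and let $Q$ be self-join-free and given with a decomposition of width $k$ whose tree has bounded Strahler number. This covers paths, stars, snowflakes and all trees of bounded height. For every $\gamma>0$, both fractions have an FPRAS whose running time is $\|D\|^{k+\gamma}$ times a polynomial in $1/\varepsilon$ and the size of the query and its decomposition. For $k=1$, this is almost linear in the data. The result follows from an almost-linear approximation scheme for automata with a bounded depth of nested branching. Trees of unbounded Strahler number are not covered.

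## 1 Introduction

Consistent query answering (CQA) extracts meaningful answers from a database that violates its constraints [2]. In its operational version [6], conflicts are resolved one at a time until none is left. A candidate answer is then scored by the fraction of the resulting repairs, or of the sequences of operations, that support it [7].

Calautti, Livshits, Pieris and Schneider [8] studied these scores when the query is part of the input. For primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth, they gave a fully polynomial-time randomized approximation scheme (FPRAS). Van Bremen and Meel [5] had obtained the analogous result for probabilistic databases. Both works reduce the problem to counting the trees accepted by an automaton, and then apply the FPRAS of Arenas, Croquevielle, Jayaram and Riveros [4].

This removes the exponential dependence on the query. But the automaton is at least as large as the database, and the FPRAS raises its size to a high power.

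**Example 1.1.** Consider a fact table $F$ joined with $m$ chains of $\ell$ dimension tables:
$$\mathrm{Ans}()\ \text{:-}\ F(x_{1,0},\dots,x_{m,0}),\ \bigwedge_{i\le m,\ j\le \ell}R_{i,j}(x_{i,j-1},x_{i,j}).$$
The query can be evaluated in linear time. When keys are violated, its score may be exponentially small in $m\ell$, so sampling repairs is too slow. It may have exponentially many matches, so listing them for the Karp–Luby estimator [16] is too slow as well. Can the score be approximated in time polynomial in $m\ell$ and essentially linear in the data? ∎

Faster schemes for automata and circuits have appeared since [3, 4]; see, for example, [17–20]. Such schemes keep samples for every state and compare them with the other states. This leads to bounds that contain the number of states times the number of transitions, and we know of no published scheme that is almost linear in the automaton.

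A different route is the reduction from approximate counting to decision of Dell, Lapinskas and Meeks [11], applied to counting query answers in [13]. It preserves the exponent of the data. Its overhead is exponential in the size of a witness, and this is unavoidable in its oracle model [12].

### 1.1 Our Contributions

We obtain both properties at once. Under primary keys, let a self-join-free query be given with a decomposition of width $k$ and bounded Strahler number. Then both scores can be approximated in time $\|D\|^{k+\gamma}$ times a polynomial in the rest of the input and $1/\varepsilon$ (Theorem 3.1). Up to the arbitrarily small $\gamma$, this is the exponent needed to materialize the decomposition, and for $k=1$ it is the exponent needed to read the database. The degree of the polynomial grows quickly with the Strahler number and with $1/\gamma$, so we make no claim of practicality.

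The main technical result is an almost-linear FPRAS for *nested automata* of bounded depth (Theorem 4.2). Such an automaton may combine any number of independent branches, each of which is again a nested automaton. Flattening it into a word automaton raises its size to the power of its depth. Hence even a linear-time scheme for words would not give our result. The difficulty is that branches must be summarized in almost-linear space, and a constant-factor error in each summary would grow exponentially with the number of branches.

We overcome this with two kinds of summaries, each built from the other. *Coarse* summaries serve every continuation but overcount. *Targeted* summaries never overcount but serve only specified continuations. A potential argument shows that each sampled word needs a coarse summary in only a constant number of branches.

Several ingredients are classical. We use splitting and roulette for weighted samples [15, 1], samples shared between many sets as in [9], and the count-min sketch [10]. The principle that rough counts can guide an accurate sampler goes back to Sinclair and Jerrum [21]. Our encoding of a query follows [5, 8].

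## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\mathbf 1[\cdot]$ for an indicator. The encoding size of an object $o$ is $\|o\|$. Running times refer to a random-access machine.

**Databases and Keys.** A database $D$ is a finite set of facts. A set $\Sigma$ of *primary keys* gives each relation at most one set of key positions. Two distinct facts of a relation *conflict* if they agree on its key. A *block* is a maximal set of pairwise conflicting facts. The blocks partition $D$.

**Conjunctive Queries.** A conjunctive query (CQ) $Q(\bar x)$ is *self-join-free* if no relation occurs in two of its atoms. We have $\bar c\in Q(D)$ if some homomorphism from $Q$ to $D$ maps $\bar x$ to $\bar c$.

A *(generalized hypertree) decomposition* $H$ of $Q$ is a rooted tree. Each vertex $v$ carries a set $\chi(v)$ of non-answer variables and a set $\lambda(v)$ of atoms, subject to three conditions:

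- the non-answer variables of each atom lie in some $\chi(v)$;
- the vertices containing a given variable form a subtree;
- every variable of $\chi(v)$ occurs in $\lambda(v)$.

The *width* of $H$ is $\max_v|\lambda(v)|$.

**Strahler Number.** A leaf has Strahler number 1. An inner vertex takes the maximum over its children, plus one if at least two children attain that maximum. The Strahler number of $H$ is that of its root. It is 1 for a path, at most 2 in Example 1.1, and never more than the height plus one. Bounding it restricts neither the degrees nor the lengths of paths.

## 3 Uniform Operational CQA

We use the framework of [6, 7].

**Sequences and Repairs.** A *justified operation* picks two conflicting facts of the current database and deletes one or both. A *complete repairing sequence* starts from $D$ and applies justified operations until no conflict remains. Its result is an *operational repair*.

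**Relative Frequencies.** Let $\mathsf{RF}^{\mathsf{ur}}(D,\Sigma,Q,\bar c)$ be the fraction of operational repairs $D'$ with $\bar c\in Q(D')$. Let $\mathsf{RF}^{\mathsf{us}}(D,\Sigma,Q,\bar c)$ be the fraction of complete repairing sequences whose result has this property.

### 3.1 Problems of Interest

For $\star\in\{\mathsf{ur},\mathsf{us}\}$ and $k,h\ge1$, we consider the following problem.

> **PROBLEM:** $\mathsf{OCQA}^\star[k,h]$
>
> **INPUT:** A database $D$, a set $\Sigma$ of primary keys, a self-join-free CQ $Q$, a decomposition $H$ of $Q$ of width at most $k$ and Strahler number at most $h$, and a tuple $\bar c$.
>
> **OUTPUT:** $\mathsf{RF}^\star(D,\Sigma,Q,\bar c)$.

Given $\varepsilon,\delta\in(0,1)$, an FPRAS returns this value with relative error at most $\varepsilon$, with probability at least $1-\delta$. Put $s=\|\Sigma\|+\|Q\|+\|H\|+\|\bar c\|$.

**Theorem 3.1.** *For all $k,h\ge1$ and $\gamma>0$ there is a constant $c$ such that $\mathsf{OCQA}^{\mathsf{ur}}[k,h]$ and $\mathsf{OCQA}^{\mathsf{us}}[k,h]$ admit an FPRAS with running time*
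$$O\big(\|D\|^{k+\gamma}\,(s/\varepsilon)^c\,\log(2/\delta)\big).$$

### 3.2 Plan of Attack

Section 4 introduces nested automata. It shows that their acceptance probability can be approximated in time almost linear in their *size* and polynomial in their *length*. The encoding in [8] has length at least the number of blocks, which is too long for this purpose. Section 5 gives a randomized encoding whose length is polylogarithmic in the data. The two main propositions are proved in the appendices.

## 4 Nested Automata

### 4.1 The Model

**Definition 4.1 (Nested Automaton).** A nested automaton of depth 0, or a *bit*, has the words 0 and 1 and the output states 0 and 1. The word $y$ reaches the set $R(y)=\{y\}$.

For $d\ge1$, a nested automaton $Z$ of depth at most $d$ consists of:

- disjoint *layers* $S_0,\dots,S_m$ of states, with $\mathrm{out}(Z)=S_m$;
- an initial set $I\subseteq S_0$;
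- for each *step* $t\in[m]$, a *branch* $Z_t$ of depth at most $d-1$ and transitions $\Delta_t\subseteq S_{t-1}\times\mathrm{out}(Z_t)\times S_t$.

A *word of layer $t$* is a concatenation $y_1\cdots y_t$, where $y_i$ is a word of the output layer of $Z_i$. The empty word reaches $I$, and $R(uy_t)=\Delta_t(R(u),R(y_t))$, where
$$\Delta_t(V,Y)=\{q:(p,\ell,q)\in\Delta_t\text{ for some }p\in V,\ \ell\in Y\}.\qquad∎$$

Note that $\Delta_t$ distributes over unions in each argument. The *size* $M$ is the number of states and transitions, and the *length* $n$ is the number of layers. Both are counted over all nesting levels, and we assume $n\ge2$.

Put $\pi(u)=2^{-|u|}$. For a set $P$ of states in one layer, let
$$\mu(P)=\sum_u\pi(u)\,\mathbf 1[R(u)\cap P\ne\emptyset],$$
and write $\mu(p)$ for $\mu(\{p\})$. States with $\mu(p)=0$ can be found in linear time, and we always remove them.

**Theorem 4.2.** *For all $d$ and $\gamma>0$ there is a constant $c$ with the following property. Given a nested automaton of depth at most $d$ and an output state $r$, one can compute $\mu(r)$ with relative error $\varepsilon$ and failure probability $\delta$ in time $O(M^{1+\gamma}(n/\varepsilon)^c\log(2/\delta))$.*

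**Encoding Weighted Families.** A step can apply a fixed relation by reading a bit and ignoring it. Now let the sets $V_1,\dots,V_z$ have weights $\omega_i\in[2^{-b},2^b]$ that are powers of two. Let $W$ be the least power of two that is at least $\sum_i\omega_i$. By Kraft's inequality, there are prefix-free codewords of lengths $\log_2(W/\omega_i)=O(b+\log z)$.

Start with all indices $i$ as initial states, drop $i$ when a bit contradicts its codeword, and finally map $i$ to $V_i$. This depth-one automaton selects $V_i$ with probability $\omega_i/W$, and otherwise reaches $\emptyset$. We call it the *encoding* of the family.

### 4.2 Two Kinds of Summaries

**Definition 4.3 (Sample).** A *sample* of a layer is a multiset of *items* $(u,V,\omega)$. Here $u$ is a word, $V\subseteq R(u)$, and the weight $\omega$ is a power of two. The *load* of a state is the number of items whose set contains it. A random sample is *$A$-bounded* if, for every $u$, the items with word $u$ have expected total weight at most $A\pi(u)$. ∎

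To *resample* an item to weight $\omega^*$ is to replace it by $\lfloor\omega/\omega^*\rfloor$ or $\lceil\omega/\omega^*\rceil$ copies of weight $\omega^*$, so that the mean number of copies is $\omega/\omega^*$. The variance of this number is at most its mean.

**Definition 4.4 (Test).** A *test* on a layer is a function
$$f(u,V)=\sum_Pc_P(u)\,\mathbf 1[V\cap P\neq\emptyset],$$
given together with bounds $0\le c_P(u)\le c_P$. Put
$$\bar f(V)=\sum_Pc_P\mathbf 1[V\cap P\ne\emptyset],\quad \|f\|=\sum_Pc_P\,\mu(P),\quad \mathrm{val}(f)=\sum_u\pi(u)f(u,R(u)).$$
A sample $\mathcal X$ has value $\mathcal X(f)=\sum_{(u,V,\omega)\in\mathcal X}\omega f(u,V)$. Its *deficit* on $f$ is $\mathbb E\,(\mathrm{val}(f)-\mathcal X(f))^+$. ∎

A test remains a test when it is restricted to a set of words. The following observation allows items of small weight to forget states of large probability.

**Lemma 4.5.** *If $\mu(p)\ge\theta$ for all $p\in V$, then $\bar f(V)\le\|f\|/\theta$. Consequently, deleting such states from any set lowers $f$ by at most $\|f\|/\theta$.*

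*Proof.* Every $P$ that meets $V$ has $\mu(P)\geq\theta$. Also, $f(u,V'\cup V)\le f(u,V')+\bar f(V)$. ∎

An *$a$-table* assigns to each state $p$, at every nesting level, a power of two $\tau(p)$ within a factor $a$ of $\mu(p)$. A set is *trimmed* if it is computed like some $R(u)$, except that each layer may delete all states whose $\tau$-value exceeds a threshold chosen for that layer. For a fixed table, a layer has at most $2^n(M+1)^n$ trimmed sets.

**Proposition 4.6 (Coarse Summaries).** *For all $d\ge1$ and $\gamma>0$ there is a constant $c$ such that the following hold for automata $Z$ of depth at most $d$.*

1. *An $n^c$-table can be computed with failure probability $\beta$ in time $O(M^{1+\gamma}n^c\log(2/\beta))$.*
2. *Given an $a$-table and $\eta\in(0,1)$, an $n^c$-bounded sample of $\mathrm{out}(Z)$ with trimmed sets can be drawn in time $O(M^{1+\gamma}(na/\eta)^c)$. Every state has expected load at most $M^\gamma(na/\eta)^c$, and the deficit on every test $f$ is at most $\eta\|f\|$.*

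An *extension* $Z^+$ of $Z$ appends steps whose branches are bits. For $r\in\mathrm{out}(Z^+)$, let $G_r(Y)$ be the probability of reaching $r$ from $Y\subseteq\mathrm{out}(Z)$. This is a test of norm $\mu(r)$.

**Proposition 4.7 (Targeted Summaries).** *For all $d\ge1$ and $\gamma>0$ there is a constant $c$ such that the following holds. Suppose we are given $Z$ of depth at most $d$, an $a$-table for $Z$, an extension $Z^+$ of size $M$ and length $n$, and $\eta\in(0,1)$.*

*In total time $O(M^{1+\gamma}(na/\eta)^c)$ one can draw a 1-bounded sample $\mathcal Y_r$ of $\mathrm{out}(Z)$ for every $r\in\mathrm{out}(Z^+)$. Each has at most $M^\gamma(na/\eta)^c$ items, whose sets are trimmed and may be shared between samples. If a test $f$ satisfies $f(y,R(y))\le\lambda G_r(R(y))$ for all $y$, then the deficit of $\mathcal Y_r$ on $f$ is at most $\eta(\|f\|+\lambda\mu(r))$.*

The proofs form a single induction on the depth. Appendix A derives Proposition 4.6 at depth $d$ from both propositions at depth $d-1$. For a bit, the exact two-item sample plays both roles. Appendix B derives Proposition 4.7 at depth $d$ from Proposition 4.6 at the same depth.

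*Proof of Theorem 4.2.* Compute a table with failure probability $1/20$. Apply Proposition 4.7 with $Z^+=Z$, $f=\mathbf 1[r\in V]$, $\lambda=1$ and $\eta=\varepsilon/20$. The estimate $X=\mathcal Y_r(f)$ satisfies $\mathbb EX\le\mu(r)$ and $\mathbb E(\mu(r)-X)^+\le2\eta\mu(r)$. Hence $\mathbb E|X-\mu(r)|\le4\eta\mu(r)$. Markov's inequality and a median of independent runs finish the proof. ∎

## 5 Combined Approximations

Consider a random subset $D'\subseteq D$ in which the blocks are independent. Each block $B$ keeps at most one fact, and each of its facts is kept with the same given probability $p_B\ge1/(2|B|)$.

**Lemma 5.1.** *For $Q$, $H$ and $\bar c$ as in $\mathsf{OCQA}^\star[k,h]$, the probability that $\bar c\in Q(D')$ can be approximated within the time bound of Theorem 3.1.*

*Proof.* Substitute $\bar c$ for the answer variables.

**Shortening the Randomness.** For each relation of $Q$, let its *class $i$* consist of the blocks with $2^i\le|B|<2^{i+1}$. There are $z=O(s\log\|D\|)$ nonempty classes. Let $K$ be the least power of two that is at least $1000z/\varepsilon^2$. For each class, draw $K2^{i+2}$ independent outcomes, and replace its distribution by the uniform distribution on these outcomes. All outcomes together contain $O(K|D|)$ facts.

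We perform the replacements one at a time. Let $P$ be the probability of the query before a class $i$ is replaced. Let $G(X)$ be its probability given the outcome $X$ of that class. By self-join-freeness, a homomorphism uses at most one fact of the class, and each fact is present with probability at least $2^{-i-2}$. Conditioning on the other classes therefore gives $G(X)\le2^{i+2}P$.

So the new probability $P'$ satisfies $\mathbb EP'=P$ and $\mathbb EP'^2\le(1+1/K)P^2$. After all replacements, the relative variance is at most $(1+1/K)^z-1$. By Chebyshev's inequality, the relative error is at most $\varepsilon/3$ with probability at least $9/10$.

**Relations.** Add a state $\top$ to every outcome, and take the encoding of each class. The automaton of a relation has its facts and a symbol $*$ as states, and starts from $\{*\}$. It has one step per class, with the transitions $(*,\top,*)$, $(*,\alpha,\alpha)$ and $(\alpha,\top,\alpha)$ for facts $\alpha$. It has depth two, and the facts it reaches are those of the selected outcomes.

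**The Query.** Assign each atom to one vertex $v$ such that $\chi(v)$ contains its variables. Let $\mathrm{Sol}(v)$ consist of the restrictions to $\chi(v)$ of the homomorphisms from $\lambda(v)$ to $D$. It has at most $|D|^k$ elements. Build an automaton $Z_v$ as follows.

1. If $v$ is a leaf, start from $\mathrm{Sol}(v)$. Otherwise, continue the automaton of a child of largest Strahler number, and pass from each of its output states to the compatible elements of $\mathrm{Sol}(v)$.
2. For every other child $v'$, add a step with branch $Z_{v'}$ and transitions $(\sigma,\sigma|_{\chi(v)\cap\chi(v')},\sigma)$ for $\sigma\in\mathrm{Sol}(v)$.
3. For every atom $\alpha$ assigned to $v$, add a step whose branch is the automaton of its relation, with transitions $(\sigma,\sigma(\alpha),\sigma)$.
4. Project onto the variables shared with the parent. At the root, project onto no variables.

By induction and the subtree condition, $Z_v$ reaches an assignment exactly when it extends consistently to elements of the sets $\mathrm{Sol}$ in the subtree of $v$, with all assigned atoms mapped to selected facts. So the root's output state is reached exactly when the query holds. Each relation occurs in only one branch, so the distribution is correct.

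The depth is at most $h+2$. The size is $|D|^k$ times a polynomial in $s$, $\log\|D\|$ and $1/\varepsilon$, and the length is such a polynomial. Apply Theorem 4.2 with exponent $\gamma/(2k)$ and error $\varepsilon/3$, and take a median of independent runs. ∎

### 5.1 The Case of Uniform Repairs

An operational repair keeps every singleton block. From each larger block it keeps one fact or none, and all combinations occur. Lemma 5.1 applies with $p_B=1$ for singletons and $p_B=1/(|B|+1)$ otherwise. This proves Theorem 3.1 for $\mathsf{ur}$. With $p_B=1/|B|$, the same bound holds for the classical subset repairs of [2].

### 5.2 The Case of Uniform Sequences

Here the blocks are dependent. We express their distribution as a one-parameter mixture of independent ones.

**A Single Block.** For a block of size $m\ge2$, let $W_m(t)$ be the sum of $t^\ell/\ell!$ over its complete sequences, where $\ell$ is the length of the sequence. A sequence that keeps a fact is an ordered partition of the other facts into singletons and pairs. A sequence that empties the block is such a partition of all its facts, with a pair in last position. Let $a_j$ be the number of $j$-edge matchings of the complete graph on $m-1$ vertices. Counting the two kinds of sequences gives
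$$W_m(t)=m\sum_ja_j\Big(1+\frac{m-1-2j}{2(m-1-j)}\Big)t^{m-1-j}.$$

Give a sequence probability proportional to $t^\ell/\ell!$, and put $j=m-1-\ell$. Given $j$, the block is emptied with probability
$$e(j)=\frac{m-1-2j}{3(m-1)-4j}\le\frac13.$$
Otherwise it keeps a uniformly random fact. So each fact survives with a probability $p_B(t)\in[2/(3m),1/m]$.

The polynomial $\sum_ja_jx^j$ has only real negative roots [14]. Without the factor in parentheses, $j$ would thus be a sum of at most $(m-1)/2$ independent Bernoulli variables. That factor lies in $[1,3/2]$, so
$$\mathrm{Var}\,\ell\le\tfrac3{16}(m-1),\qquad\tfrac12(m-1)\le\mathbb E\ell\le m-1.\tag{1}$$

The function $e$ is $2/(m-1)$-Lipschitz, so $|\mathrm{Cov}(\ell,e(j))|\le3/8$. This covariance is the derivative of the emptying probability with respect to $\ln t$. Hence $\ln p_B$ is 1-Lipschitz in $\ln t$.

**The Mixture.** Sequences of lengths $\ell_B$ have $(\sum_B\ell_B)!/\prod_B\ell_B!$ interleavings, and $\ell!=\int_0^\infty t^\ell e^{-t}dt$. Therefore
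$$\mathsf{RF}^{\mathsf{us}}=\frac{\int_0^\infty\rho(t)P(t)\,dt}{\int_0^\infty\rho(t)\,dt},\qquad\rho(t)=e^{-t}\prod_{|B|\ge2}W_{|B|}(t),$$
where $P(t)$ is the probability in Lemma 5.1 for the values $p_B(t)$, with $p_B=1$ for singletons.

Let $Q$ have $q$ atoms. Retaining each fact independently with probability at least $\alpha$ preserves a homomorphism with probability at least $\alpha^q$. So $\ln P$ is $q$-Lipschitz in $\ln t$, and $P$ varies by a factor of at most $(3/2)^q$, unless it vanishes identically.

**Quadrature.** Let $\nu=\sum_B(|B|-1)$; the case $\nu=0$ is covered by Lemma 5.1. Since $(\ln W_m)''=(\mathrm{Var}\,\ell-\mathbb E\ell)/t^2$, the bounds (1) give
$$-\nu/t^2\le(\ln\rho)''\le-\nu/(4t^2).$$
Thus $\rho$ has a unique maximum, at some $t^*\in[\nu/2,\nu]$. Put $t=t^*e^x$ and $\psi(x)=e^x-1-x$. Integrating yields
$$e^{-\nu\psi(x)}\le\frac{\rho(t)}{\rho(t^*)}\le e^{-\nu\psi(x)/4},\qquad\Big|\frac{d\ln\rho}{dx}\Big|\le\nu|e^x-1|.$$

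Let $T$ be a large constant times $q+1/\varepsilon$. By Stirling's formula, $\int e^{x-b\psi(x)}dx=\Theta(b^{-1/2})$ for $b\ge1/8$. So the region $\nu\psi(x)>T$ contributes a fraction $O((3/2)^qe^{-T/8})$ of either integral, which is negligible.

The remaining interval has length $O(T/\sqrt\nu)$. On it, the logarithms of both integrands are $O(T\sqrt\nu)$-Lipschitz in $x$. A Riemann sum with $O(T^2/\varepsilon)$ points therefore has relative error $\varepsilon/10$.

We locate $t^*$ by bisection. Evaluating $\rho$, its logarithmic derivative and the $p_B$ takes $O(|D|)$ floating-point operations, with precision polynomial in $T$ and $\log\|D\|$. Applying Lemma 5.1 at each point completes the proof of Theorem 3.1. ∎

## 6 Future Work

We have not removed the bound on the Strahler number. In our induction, the overcount of a coarse summary is raised to a constant power at each nesting level, so a different argument is needed for families of balanced binary join trees. It also remains open whether $\|D\|^\gamma$ can be replaced by a polylogarithmic factor while the dependence on the query stays polynomial.

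## A Proof of Proposition 4.6

We assume both propositions for the branches, and use them with an exponent $\gamma'$ that is a small constant fraction of $\gamma$. Let $A=n^{O(1)}$ be the boundedness factor of their coarse samples. Fix one $a$-table for all states inside the branches. In item (2) it is given. In item (1) we compute it by induction and take $\eta=1/10$.

**The Parameter $g$.** Choose a large integer $L$, and then a larger constant $c_0$. Let $g$ be the least power of two that is at least $M^{1/L}(na/\eta)^{c_0}$.

Call a quantity *mild* if it is bounded by a polynomial in $n$, $a$, $1/\eta$ and $\log g$ that does not depend on $c_0$. We take $c_0$ so large that each of the finitely many mild bounds below is at most $g^{1/10}$. Exponents written $O(1)$ depend on neither $L$ nor $c_0$. It therefore suffices to prove a running time of $M^{1+O(\gamma')}g^{O(1)}$.

### A.1 Chains and Guides

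A *chain* consists of consecutive top-level layers $S_0,\dots,S_m$ of $Z$, read in either direction. Each layer has a list of *sources* $(V,\omega)$, whose weights are powers of two.

A word of layer $t$ is now a source of some layer $t'\le t$, followed by words of the branches in between. Its measure $\pi$ is $\omega$ times the probability of these words, and $R$ is computed starting from $V$. The notions of Section 4 carry over. The automaton $Z$ is the chain with the single source $(I,1)$.

For a table $\tau$ on the chain, define the *outlook* of $V\subseteq S_t$ by
$$B_t(V)=\sum_{t'\ge t}\ \sum_{r\in S_{t'}}\frac{\Pr[r\text{ is reached from }V]}{\tau(r)}.$$
It is monotone in $V$, and
$$\mathbb E_yB_t(\Delta_t(V,R(y)))\le B_{t-1}(V),\qquad\sum_t\sum_{\text{sources }(V,\omega)\text{ of }S_t}\omega B_t(V)=\sum_r\frac{\mu(r)}{\tau(r)}.\tag{2}$$

A set is *admissible* if it is obtained from a source set by following some word with arbitrary trimming, in the chain and in its branches.

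A *guide* consists of $g^5$ weighted families $\mathcal O_t^i$ for each layer $t$. Put
$$B^i_t(V)=\sum_{(O,\omega)\in\mathcal O^i_t}\omega\,\mathbf 1[O\cap V\ne\emptyset].$$
The guide is *good* if, for every admissible $V\subseteq S_t$, all but a fraction $g^{-3}$ of the indices $i$ satisfy
$$B_t(V)/4\le B_t^i(V)\le g^5B_t(V),\tag{3}$$
$$\mathbb E_yB^i_{t+1}(\Delta_{t+1}(V,R(y)))\le g^5B_t(V)\qquad(\text{if }t<m).\tag{4}$$

Let $\hat B_t(V)$ be the median of the $B_t^i(V)$, rounded up to a power of two. For a good guide, $B_t/4\le\hat B_t\le2g^5B_t$ on admissible sets.

### A.2 The Procedure Pass

Given a table and a guide, $\mathsf{Pass}$ builds a sample $\mathcal X_t$ for each layer in turn. Each item has a *level* in $\{-13,\dots,L+10\}$. Layer $t$ is processed as follows, with steps 1–3 skipped for $t=0$.

1. Draw a coarse sample $\mathcal Y$ of the branch, with error parameter $g^{-30}$.
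2. Pick a uniformly random index $i$. For each $x=(u,V,\omega)\in\mathcal X_{t-1}$, draw a targeted sample $\mathcal Y_x$ for the function $Y\mapsto B_t^i(\Delta_t(V,Y))$, with error parameter $g^{-30}$.
3. Let $x$ have level $j$. Every $(y,Y,\omega')\in\mathcal Y_x$ gives the *candidate* $(uy,\Delta_t(V,Y),\omega\omega')$ at each level $j'\le j$. Every item of $\mathcal Y$ gives such a candidate at each level $j'<j$.
4. Every source of layer $t$ gives a candidate at each level.
5. Resample each candidate with set $V'$ and level $j'$ to the weight $\omega^*=g^{j'}/\hat B_t(V')$, ignoring it if $\hat B_t(V')=0$. In the copies, delete the states with $\tau(p)>g^{25}\omega^*$, and discard empty sets.

Step 2 is one call to Proposition 4.7. The extension moves from $\ell$ to a state $(x,O)$ whenever $(p,\ell,q)\in\Delta_t$, the set of $x$ contains $p$, and the member $O$ of $\mathcal O_t^i$ contains $q$. It then checks the codeword of $O$ and moves to $x$. So $G_x$ is proportional to the required function.

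Put $A^*=((n+1)(A+1))^{L+24}$, which is mild.

**Lemma A.1.**

*(a) The samples $\mathcal X_t$ have admissible sets and are $A^*$-bounded. A state $p$ has expected load at most $g^{25}A^*\mu(p)/\tau(p)$.*

*(b) Suppose that the guide is good, that $\tau\le g^2\mu$, and that $\sum_r\mu(r)/\tau(r)\le Mg^{10}$. Then the deficit of each sample on any test $f$ is at most $g^{-2}\|f\|$.*

*Proof.* (a) A word has at most $(n+1)^{L+24}$ non-increasing level sequences. Relative to $\pi$, a step multiplies its expected weight by at most 1 if the level stays, and by at most $A+1$ if it drops. So both the candidates and the items are $A^*$-bounded. An item containing $p$ has weight at least $\tau(p)/g^{25}$, which gives the load bound.

(b) Let $f$ be a test on layer $T$ with $\|f\|=1$. For $t\le T$, let $f_t(u,V)$ be the expected value of $f$ after continuing $(u,V)$ to layer $T$ with random words and no trimming. This is a test of norm at most 1.

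By Lemma 4.5, $\bar f(V)\le\max_{r\in V}1/\mu(r)$. Hence $f_t(u,V)\le g^2B_t(V)\le g^3\hat B_t(V)$ for admissible $V$. So there is a largest level $j^*=j^*(u,V)$ such that
$$f_t(u,V)\,g^{j^*}/\hat B_t(V)\le g^{-10}.$$

For the analysis, we *mark* some candidates, together with their copies. A source candidate is marked if its level is $j^*$. If $x$ is marked and has level $j$, we mark its candidates from $\mathcal Y_x$ at level $\min(j,j^*)$, and those from $\mathcal Y$ at level $j^*$. The latter exist only if $j^*<j$.

**Few Copies Are Marked.** Let $\Pi_t^j$ be the sum of $\omega B_t(V)$ over the marked copies of level $j$ in layer $t$, before deletions. Resampling preserves this sum in expectation. There are three kinds of contributions.

- Candidates that keep their parent's level come from the 1-bounded samples $\mathcal Y_x$. By (2), they contribute at most $\Pi^j_{t-1}$ in expectation.
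- Sources at the top level contribute at most $Mg^{10}\le g^j$ over all layers, again by (2).
- Every other marked candidate has $j=j^*<L+10$, so $B_t(V)\le4g^{j+11}f_t(u,V)$. These contribute at most $4g^{j+11}A^*$ per layer in expectation.

Thus $\mathbb E\Pi^j_t$ is at most a mild multiple of $g^{j+11}$. Each copy contributes at least $g^{j-5}/2$. So a layer has at most $g^{18}$ marked copies in expectation.

**Little Value Is Lost.** Let $\Phi_t$ be the value of the marked items of layer $t$ under $f_t$, plus the value of the sources of the layers $t'\in(t,T]$ under $f_{t'}$. Then $\Phi_{-1}=\mathrm{val}(f)$ and $\Phi_T\le\mathcal X_T(f)$. It suffices to bound each $\mathbb E(\Phi_{t-1}-\Phi_t)^+$ by a mild multiple of $g^{-3}$.

Let $x=(u,V,\omega)$ be a marked item of level $j$ in layer $t-1$. Its value is $\mathrm{val}(f_x)$, where
$$f_x(y,Y)=\omega f_t(uy,\Delta_t(V,Y))$$
is a test on the branch. We have $\|f_x\|=\omega\bar f_{t-1}(V)$, so $\mathbb E\sum_x\|f_x\|\le A^*$. Put $V_y=\Delta_t(V,R(y))$. Call $y$ *heavy* if $f_t(uy,V_y)>B_t(V_y)/g^j$, and *light* otherwise.

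*Heavy words.* The deficit of $\mathcal Y$ on the restriction of $f_x$ to heavy words is at most $g^{-30}\|f_x\|$. Suppose that an item $(y,Y,\omega')$ with $y$ heavy yields no marked candidate. Then $j^*\ge j$, and so
$$f_t(uy,\Delta_t(V,Y))\le2g^{-5-j}B_t(V_y)\le2g^{-5}f_t(uy,V_y).$$
Such items have expected value at most $2Ag^{-5}\|f_x\|$.

*Light words.* Give up $x$ if the index $i$ violates (4) for $V$, and give up $y$ if $i$ violates (3) for $V_y$. This costs at most $2g^{-3}\|f_x\|$ in expectation. On the remaining words, $f_x(y,R(y))\le\lambda B^i_t(V_y)$ with $\lambda=4\omega/g^j$. Since $\omega\le4g^j/B_{t-1}(V)$, (4) gives $\lambda\,\mathbb E_yB_t^i(V_y)\le16g^5$. So the deficit of $\mathcal Y_x$ on these words is at most $g^{-30}(\|f_x\|+16g^5)$.

*Step 5.* A marked copy has value at most $g^{-10}$. Resampling therefore adds expected variance at most $g^{-10}A^*$, and expected absolute error at most $g^{-5}\sqrt{A^*}$. A deleted state has $\mu(p)>g^{23}\omega^*$. By Lemma 4.5, deletions cost at most $g^{-23}$ per copy.

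Summing these losses, with at most $g^{18}$ marked copies in expectation, proves (b). ∎

### A.3 Computing Tables and Guides

The procedure $\mathsf{Table}$ computes a $g$-table for a chain with given sources. The procedure $\mathsf{Guide}$ computes a good guide for a given table. Both split the chain into two halves that share the middle layer. The sources of the second half in that layer are replaced by a sample from the first half.

**The Procedure Table.** Recursively compute a table and a guide for the first half. Then perform $4L+21$ independent trials. A trial runs $\mathsf{Pass}$ on the first half, recursively computes a table and a guide for the second half with the resulting sources, and runs $\mathsf{Pass}$ on it.

Suppose the recursive calls succeed. By Lemma A.1, a trial is $A^{*2}$-bounded and has deficit at most $g^{-2}(1+A^*)\|f\|$. So its estimate of $\mu(p)$ lies in $[\mu(p)/2,\ g\mu(p)/2]$, except with probability $g^{-1/2}$. For each state of the second half, return the median over the trials, rounded up to a power of two. Since $M\le g^L$, all these values are accurate except with probability $g^{-3}$.

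**The Procedure Guide.** Reverse the chain, and give it the sources $(\{r\},1/\tau(r))$ for all states $r$. Its measure satisfies $\mu'(V)=B_t(V)$ for $V\subseteq S_t$. Call $\mathsf{Table}$ to obtain a $g$-table $\tau'$ for it, and recursively compute guides for both halves with respect to $\tau'$. For the second half, all admissible sets of the first half in the middle layer count as possible source sets.

To draw one index $i$, take the union of $L+5$ independent passes on the first half. Using this union as sources, take the union of $L+5$ independent passes on the second half. These unions are the families $\mathcal O_t^i$.

Consider a test that does not depend on the word. A pass gives less than half of its value with probability at most $2g^{-2}$. So a union does so with probability at most $g^{-L-5}$. Applying this to every state shows that the hypothesis $\tau'\le g^2\mu$ holds for the second half, except with probability $g^{-5}$. Markov's inequality gives the hypothesis on $\sum\mu/\tau'$, except with probability $g^{-8}$. The lower bound in (3) follows by losing a factor of two in each half.

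The families are $(L+5)^2A^{*2}$-bounded, so Markov's inequality gives the upper bounds in (3) and (4). Altogether, an index is bad for a fixed $V$ with probability at most $g^{-4}$.

The admissible sets are fixed before the indices are drawn, and the logarithm of their number is mild. A Chernoff bound over the $g^5$ independent indices and a union bound show that the guide is good, except with probability $g^{-3}$.

**Chains with One Step.** Here both procedures replace the two halves by a direct sample. It keeps all sources, and pairs each source of the first layer with each item of a coarse sample of the branch. It is $A$-bounded and has deficit at most $g^{-30}\|f\|$, so the arguments above apply.

Each call leads to $O(L)$ calls on halves. The total number of calls is therefore $n^{O(\log L)}$, which is mild, and all of them succeed except with probability $g^{-2}$. Each recursion level adds $O(n+L\log g)$ to the range of the logarithms of the weights. So all bit lengths and code lengths are mild.

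### A.4 Running Time and Conclusion

For the analysis, stop at the first inaccurate table. By Lemma A.1(a), every state has expected load $g^{O(1)}$ in the output of each pass, conditionally on its guide. For the second-half passes of $\mathsf{Guide}$, this also uses that their sources are boundedly inflated in expectation and independent of their guide.

Hence the same load bound holds for all sources. It also holds for every guide, conditionally on the input of the call that builds it. The one exception is the first layer of a one-step guide. There the bound is multiplied by $M^{\gamma'}$ and by one plus the number of transitions at the state, and that layer is used only to evaluate sources.

An extension in step 2 has one entry for each transition $(p,\ell,q)$, item containing $p$, and guide set containing $q$. By Markov's inequality, all extensions together have size $Mg^{O(1)}$, except with probability $1/g$. The calls in steps 1 and 2 then take time $M^{1+\gamma'}g^{O(1)}$.

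The nonempty candidates and their values $\hat B_t$ are found by the same enumeration, extended over the items of $\mathcal Y_x$ and the items of $\mathcal Y$ containing $\ell$. Sources are evaluated through the guide sets containing their states. In step 5, we delete states before making copies. The total time is $M^{1+O(\gamma')}g^{O(1)}$, except with a further probability $1/g$. On overrun, we return the empty sample.

For item (2), compute a guide for the given table and run $\mathsf{Pass}$ on $Z$. The deficit is at most $(3/g)\|f\|\le\eta\|f\|$, and Lemma A.1(a) gives the other claims.

For item (1), run $\mathsf{Table}$, $\mathsf{Guide}$ and $\mathsf{Pass}$. Each top-level state gets an estimate in $[\mu(p)/2,\ 10A^*\mu(p)]$ with probability at least $3/4$. Medians of $O(\log(M/\beta))$ independent runs give the required table. ∎

## B Proof of Proposition 4.7

We choose $g$ as in Appendix A, and use Proposition 4.6(1) at depth $d$ with exponent $\gamma/2$. We apply it only to automata of mild length, so its accuracy $A$ is mild. We set the failure probabilities so that all estimates below are accurate, except with probability $1/g$.

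Call the output states of $Z^+$ *targets*, and compute an $A$-approximation $\tau(r)$ of $\mu(r)$ for each of them. Define
$$\sigma_0=1,\qquad\sigma_i=g^5\sigma_{i-1}^2,\qquad C=g^4\prod_{i=1}^d2g^6\sigma_i.$$
Let $J$ be the least integer with $g^J\ge MC$. Thus $C=g^{O(1)}$ and $J\le L+O(1)$.

### B.1 The Procedure

We traverse $Z$ from left to right, entering branches recursively. The automata currently open are the *frames* $1,\dots,k$, where frame 1 is $Z$ and $k\le d$. A *node* of a frame is an item of its current layer.

**Particles.** A *particle* $e$ consists of a target and one node from each frame. Let $\omega(e)$ be the product of the weights of its nodes. Let $\Psi(e)$ be the probability of reaching its target when we continue from their sets with fresh bits. Its *mass* is $\omega(e)\Psi(e)$.

A particle stores its latest estimate $\hat\Psi(e)$. For each frame $i$, it also stores the estimate $\nu_i(e)$ that it had when the frame was opened. Its *score* in frame $i$ is $s_i(e)=\hat\Psi(e)/\nu_i(e)$.

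**Groups.** For each frame $i$, the particles are partitioned into *$i$-groups*, each with a level in $\{0,\dots,J\}$. Single particles are the 0-groups. Each $(i-1)$-group lies inside an $i$-group. The members of an $i$-group share their nodes in the frames $i,\dots,k$, and the nodes of frame $k$ correspond to the $k$-groups.

**Moves.** We start with one particle per target $r$, with $\hat\Psi=\tau(r)$, and open frame 1. There are three kinds of moves, and at most $2n$ moves in total.

- *Open a frame.* All particles form one group of level $J$. Its node has the empty word, the initial set and weight 1.
- *Read a bit.* Duplicate each $k$-group, with its particles and subgroups, for the two values of the bit. Update the word and set of its node, and halve the weight.
- *Close a frame.* Give each $(k-1)$-group a new node. It is obtained from its nodes in frames $k-1$ and $k$ by concatenating the words, applying the transitions and multiplying the weights.

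After each read or close, we perform three steps.

1. **Estimate.** Update $\hat\Psi$ as described below.
2. **Split.** For $i=1,\dots,k$ in this order, treat each $i$-group $\Gamma$ as follows. Let $j$ be its level and $b=\sum_{e\in\Gamma}s_i(e)$. Assign to each $(i-1)$-group $\Gamma'\subseteq\Gamma$ the value
$$j'=\min\Big(j,\ \Big\lfloor\log_g\frac b{\max_{e\in\Gamma'}s_i(e)}\Big\rfloor\Big).$$
Split $\Gamma$ according to these values, which become the new levels. Delete the particles with $s_i(e)<bg^{-j'}/\sigma_i$.
3. **Resample.** Resample each node of frame $k$, together with its group, to the weight $\omega^*=g^{j'-6}/b$, rounded down to a power of two. Here $j'$ and $b$ come from step 2. Delete from its set the states with $\tau(p)>g^4C\omega^*$. *Abandon* every target that has more than $C$ particles, by deleting all of them.

At the end, $\mathcal Y_r$ consists of the nodes of the particles of $r$.

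**The Estimates.** Fix a set of nodes in each frame. For a target $r$, consider the total mass of all combinations of these nodes, whether or not they are particles. Replace the processed steps of each frame by the encoding of its chosen nodes. The total mass becomes a known multiple of $\mu(r)$ in an automaton of depth at most $d$. So one table estimates it within a factor $A$, for all targets at once. The encodings have mild length, because all weights satisfy $|\log\omega|=O(n+J\log g)$.

First, do this with all nodes, and abandon $r$ if the estimate exceeds $g^4\tau(r)$. The total mass for a remaining target is at most $A^2g^4\mu(r)$.

Next, as in the count-min sketch, hash the nodes of each frame independently into $g^{10}C$ buckets, and compute a table for every choice of one bucket per frame. Any other combination shares all buckets of a given particle with probability at most $1/(g^{10}C)$. Take the minimum over a mild number of repetitions. A particle of mass $z$ then receives an estimate between
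$$z/A\qquad\text{and}\qquad A\big(z+2A^2g^{-6}\mu(r)/C\big).$$

Delete the particle if this estimate is below $g^{-4}\tau(r)/C$. Otherwise, divide it by $\omega(e)$ to obtain $\hat\Psi(e)$. For all remaining particles, $\hat\Psi$ is within a factor $2A$ of $\Psi$.

### B.2 Boundedness and Running Time

Particles are duplicated only when a bit is read or by unbiased resampling. So $\mathcal Y_r$ is 1-bounded, and the particles of $r$ have expected total mass at most $\mu(r)$ at every stage. Their sets are trimmed, and $|\mathcal Y_r|\le C$.

An $i$-group has one of at most $T=(2n+1)^{J+1}$ level histories, and $T$ is mild. Its parts after a split have different levels, and operations in deeper frames never separate its members. Hence the nodes of a frame form a $T$-bounded sample, conditionally on the state when the frame was opened. This has two consequences.

First, the total mass of all node combinations for $r$ has expectation at most $T^d\mu(r)$. So step 1 abandons $r$ with probability at most a mild multiple of $g^{-4}$.

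Second, every state has conditional expected load at most $g^4CTa$. To close a frame, we enumerate, for each transition $(p,\ell,q)$, the pairs of nodes that contain $p$ and $\ell$. At most $T$ groups use the same pair. So all sets have expected total size $Mg^{O(1)}$.

We return empty samples if the total size exceeds $g$ times this bound. There are $g^{O(1)}$ table computations, so the running time is $M^{1+\gamma/2}g^{O(1)}$.

### B.3 The Deficit

Fix a target $r$. Throughout, we stop the process if $r$ is abandoned, an estimate fails, or the size bound is exceeded.

After step 2, the scores in an $i$-group lie in $[bg^{-j'}/\sigma_i,\ bg^{-j'}]$. After step 3, we therefore have
$$\frac1{2g^6\sigma_k}\le\omega^*s_k(e)\le g^{-6}.\tag{5}$$

Multiply the lower bounds from the last resampling of each open frame; a frame that has not been resampled contributes the factor 1. The scores telescope, and $\omega(e)\hat\Psi(e)\ge g^4\tau(r)/C$. So the expected number of particles of $r$ is at most a mild multiple of $C/g^4$. Step 3 thus abandons $r$ with probability at most a mild multiple of $g^{-4}$.

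**Lemma B.1.** *The expected mass of the particles of $r$ deleted in step 2 is at most a mild multiple of $g^{-4}\mu(r)$.*

*Proof.* Fix a frame $i$ and a level $j$. For $i>1$, the score $s_i$ is the current value of $s_{i-1}$ divided by its value when frame $i$ was opened. Within an $(i-1)$-group, each of these two values varies by a factor of at most $\sigma_{i-1}$. So $s_i$ varies there by a factor of at most $\sigma_{i-1}^2$. For $i=1$ this is trivial.

Hence a particle whose level drops to $j$ satisfies
$$b\le g^{j+1}\sigma_{i-1}^2s_i(e),\tag{6}$$
and it is not deleted in that split. When the frame is opened, all scores are 1 and there are at most $g^J$ particles, so (6) holds with $j=J$.

Let $\Gamma(e)$ be the $i$-group of $e$. Consider the potential
$$\Pi=\sum_e\omega(e)\,\nu_i(e)\sum_{e'\in\Gamma(e)}\frac{\Psi(e')}{\nu_i(e')},$$
where $e$ ranges over the particles of $r$ whose $i$-group has level $j$. Groups are copied as a whole, so moves and resampling preserve $\Pi$ in expectation. Deleting states or particles does not increase it, and neither does shrinking a group.

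By (6), a particle that enters level $j$ adds at most a mild multiple of $g^{j+1}\sigma_{i-1}^2\omega(e)\hat\Psi(e)$. So $\mathbb E\Pi$ is always at most a mild multiple of $g^{j+1}\sigma_{i-1}^2\mu(r)$.

A particle deleted at level $j$ has $\hat\Psi(e)<\nu_i(e)bg^{-j}/\sigma_i$. The mass deleted in one move is therefore at most $4A^2g^{-j}\Pi/\sigma_i$. Since $\sigma_i=g^5\sigma_{i-1}^2$, summing over moves, frames and levels proves the lemma. ∎

Now let $f$ and $\lambda$ be as in the proposition. Put
$$f'=\min(f,\lambda G_r),\qquad F=\bar f+\lambda G_r.$$
Then $f'$ agrees with $f$ on the pairs $(y,R(y))$, and $F$ is a test of norm $\|f\|+\lambda\mu(r)$.

Define the *value* of a particle as $\omega(e)$ times the expectation of $f'$ after continuing to $\mathrm{out}(Z)$ with fresh bits. It is at most $\lambda$ times the mass. The total value of the particles of $r$ starts at $\mathrm{val}(f)$, ends at no more than $\mathcal Y_r(f)$, and is unchanged by moves. We bound the other changes.

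**Deleted Particles.** Step 1 deletes at most $2C$ particles of $r$, each of mass at most $A^2g^{-4}\mu(r)/C$. Lemma B.1 covers step 2.

**Resampling.** Let $z_0$ be the sum of $\omega(e)\hat\Psi(e)$ over the particles of $r$ when frame $k$ was opened, and let $z$ be their current mass. The particles of $r$ at one node descend from distinct particles at that earlier time. By (5), one copy of a node therefore carries value at most $2A\lambda g^{-6}z_0$.

So the conditional variance is at most $2A\lambda^2g^{-6}z_0z$. By Cauchy–Schwarz, the expected absolute change is at most a mild multiple of $g^{-3}\lambda\mu(r)$.

**Deleted States.** Fix a particle and its nodes in the frames $1,\dots,k-1$. The expected final value of $F$, multiplied by the weights of these nodes, is a test on the current layer of frame $k$. By distributivity, its value on the deleted states bounds the loss per unit weight of the innermost node.

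The norm of this test is the value, with $F$ in place of $f'$, of the particle's ancestor when frame $k$ was opened. That is at most the total $F$-value of $r$ at that time, which has expectation at most $\|F\|$. A deleted state has $\mu(p)>g^4C\omega^*/a$. By Lemma 4.5, the expected loss over at most $C$ particles is at most $ag^{-4}\|F\|$.

Over all moves, the expected loss is at most a mild multiple of $g^{-3}\|F\|$. The process stops early with probability at most $3/g$, and this costs at most $\mathrm{val}(f)\le\|F\|$. So the deficit is at most $(4/g)\|F\|\le\eta(\|f\|+\lambda\mu(r))$. ∎
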